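# Rate-Limited Quantum-to-Classical Optimal Transport of Thermal States with Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garmaroudi, Pradhan and Chen showed that a Gaussian quantum source can be transported to a classical Gaussian distribution at minimum cost with a finite communication rate. Their encoder measures the whole block collectively. We prove that local measurements cannot achieve this, and we determine how much they lose.

The source is a thermal state with mean photon number $N>0$, the destination is an isotropic Gaussian, and common randomness is unlimited. The modes are divided into fixed groups of size $k$, with no quantum interaction between groups. Blocklength and classical processing are unrestricted. If each group is measured once, possibly adaptively, the least rate for an excess cost $\varepsilon$ is
$$\ln\ln\frac1\varepsilon+\ln\frac{e\sqrt{N+1}}{\pi\,\Gamma_{2k}\operatorname{arsinh}(N^{-1/2})}+o(1)$$
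nats per mode, as $\varepsilon\to0$ with all other parameters fixed. The geometric constant $\Gamma_{2k}$ is given by the $E_8$ lattice for $k=4$ and by the Leech lattice for $k=12$. By a recent preprint on the planar Cohn–Elkies bound, it is given by the hexagonal lattice for $k=1$.

Allowing any finite number of rounds of local operations and classical communication between the groups saves at most $2+o(1)$ bits per mode, and at most $0.15+o(1)$ bits when $k=1$. In particular, no such encoder attains the Wasserstein distance at a finite rate.

## 1 Introduction

### 1.1 Overview of Recent Works

Rate-limited optimal transport asks for the cheapest way to turn a source into a prescribed distribution through a link of bounded rate. The classical problem is solved by output-constrained source coding [2], and with unlimited common randomness it reduces to information-constrained transport [3].

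Garmaroudi, Pradhan and Chen [1] introduced the quantum-to-classical (QC) problem, building on measurement compression [4], QC rate-distortion theory [5] and the quadratic cost of [6]. They found that the QC Wasserstein distance of a Gaussian system is reached at a finite rate, namely the von Neumann entropy of the source. Classical Gaussian transport requires an infinite rate.

The encoder of [1] acts jointly on an unbounded number of modes. In finite dimensions, measuring each copy and then compressing can be suboptimal [5], but the loss there is bounded. This leaves open whether the finite rate of [1] survives when measurements are local.

The closest quantitative results concern discrete approximations of Gaussian inputs. Wu and Verdú [7] showed that Gauss–Hermite constellations approach Gaussian channel capacity exponentially fast in their size. Lacerda, Renes and Scholz [8] extended this to coherent-state approximations of thermal states. Under an input entropy constraint $h$, the capacity gap of the scalar Gaussian channel lies between $\exp(-c_1e^{4h})$ and $c_2\exp(-c_3e^{h})$; see [9] and [10, Proposition 2]. These works suggest a doubly exponential law for our problem. They do not give its constant, and they do not treat measurements or adaptive protocols.

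### 1.2 Contributions

We determine, up to $o(1)$, the high-accuracy rate of encoders that measure one group of $k$ modes after another (Theorem 1). As in Zador's formula [11], the answer separates into a source term and a geometric constant. Here the constant is governed by sphere packing, and we evaluate it in real dimensions 2, 8 and 24 (Proposition 1). We then prove a nearly matching lower bound for encoders that may return to the groups any finite number of times (Theorem 2).

Both directions rest on one spectral fact. An excess cost $e^{-\lambda}$ leaves the common randomness free to alter only the fine structure of the output distribution. The relevant frequencies are those above an explicit threshold proportional to $\sqrt\lambda$. The best sequential encoder uses this freedom to concentrate the output on a discrete set of least entropy.

We borrow several tools. Expanding a $\chi^2$ divergence in Hermite functions follows [7, 8], and the kernel in Lemma 1(b) appears, rescaled, in [8]. We use dithering [17] and Uhlmann's construction [18]. The link between lattice cubature and packing is known [12], as are linear programming bounds for designs and packings [21, 13]. The dimension count in Section 3 is an entropic form of Landau's density bound [22], and the stopping argument there is standard for martingale transforms [23].

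### 1.3 Prospective Applications

The results give a benchmark for optical encoders that cannot store modes for a joint measurement. Heterodyne detection followed by classical coding needs rate at least $\ln(1/\varepsilon)-O(1)$. Randomized single-mode measurements reduce this to $\ln\ln(1/\varepsilon)+O(1)$, and classical coordination between modes cannot reduce the order further. The method may also be useful for discrete modulation of bosonic channels, which we do not pursue here.

### 1.4 Notation

Rates are in nats unless stated otherwise. We put $d=2k$ and identify $\mathbb C^k$ with $\mathbb R^d$, with real inner product $\xi\cdot z$ and Lebesgue measure $\mathrm{Leb}$. Coherent states are $|z\rangle$, the total photon number is $\hat n$, and $|a-z|^2=\sum_i(a_i-z_i)^\dagger(a_i-z_i)$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

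Shannon and von Neumann entropies are both denoted by $H$, and binary entropy by $h_b$. By *continuity of entropy* we mean that two states at trace distance $t$ in dimension $D$ differ in entropy by at most $t\ln D+h_b(t)$.

Constants $c,C>0$ may change from line to line but never depend on the accuracy parameter $\lambda$. A quantity is *negligible* if it is $O(\lambda^{-b})$ for every $b$.

## 2 Sequentially Measured Gaussian Systems

### 2.1 System Model and Problem Formulation

#### 2.1.1 Distortion Measure

We use the centered isotropic system of [1, Section 5]. Each mode is in the thermal state with mean photon number $N>0$. The destination is the circular complex Gaussian with $\mathbb E|X|^2=\sigma^2>0$. The distortion observable is
$$\Delta(x)=(a-x)^\dagger(a-x)+\tfrac12 .$$
It is evaluated on the post-measurement reference (PMR) state. For a source $\rho$ and a POVM element $\Lambda$, this state is proportional to $\sqrt\rho\,\Lambda\sqrt\rho$. The minimum cost is $D_{OT}=\frac12+(\sqrt N-\sigma)^2$.

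Set
$$r=(N+1)^{-1/2},\qquad p=\sqrt{1-r^2},\qquad \theta=\operatorname{artanh}r=\operatorname{arsinh}(N^{-1/2}),$$
and rescale the output as $Z=X/(r\sigma)$. For a group of $k$ modes, the source state and the density of $Z$ are
$$\rho=r^{2k}p^{2\hat n},\qquad \gamma(z)=(r^2/\pi)^ke^{-r^2|z|^2}.$$
They satisfy
$$\pi^{-k/2}\sqrt\rho\,|z\rangle=\sqrt{\gamma(z)}\,|pz\rangle,\qquad \rho=\int\gamma(z)|pz\rangle\langle pz|\,dz. \tag{1}$$

Consider $n=mk$ modes, and let group $t$ have PMR state $\hat\rho_t$ and output $Z_t\sim\gamma$. Expanding the squares and using $\mathbb E\hat\rho_t=\rho$ shows that the average distortion is
$$D_{OT}+\frac{\sigma}{n\sqrt N}\sum_{t=1}^m e_t,\qquad e_t:=\mathbb E\operatorname{Tr}\big[\hat\rho_t\,|a-pZ_t|^2\big]\ge0. \tag{2}$$

#### 2.1.2 Source Coding Scheme

**Definition 1 (Local Source Coding Scheme).** Alice and Bob share an arbitrary random variable $U$, independent of the source. A *$k$-local* encoder has finitely many rounds. In round $l$, Alice uses $(U,Y^{l-1})$ to choose a group $t_l$ and a quantum instrument on that group and its own ancillas. She obtains an outcome $Y_l$ in a standard Borel space.

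After the last round, Alice sends one of at most $e^{nR}$ messages, computed from $U$ and all the outcomes. Bob applies a randomized decoder to the message and $U$. The encoder is *sequential* if it has $m$ rounds and $t_l=l$.

Conditionally on $(U,Y^l)$, the groups and their references remain in a product state. Hence the conditional reference state of group $t$ is a martingale. It starts at $\rho$, ends at $\hat\rho_t$, and changes only in rounds with $t_l=t$.

**Definition 2 (Achievable Rate).** A rate is achievable at distortion $D$ if, for every $\varepsilon'>0$ and all large $m$, some scheme of that rate has exactly the IID destination distribution and distortion at most $D+\varepsilon'$. The infima over sequential and over $k$-local schemes are $R_k^{\rm seq}(D)$ and $R_k^{\rm loc}(D)$.

### 2.2 Main Results: Rate of Sequential Encoders

**Definition 3 (Design Constant).** A *design of strength* $B>0$ is a finitely supported probability distribution $P$ on $\mathbb R^d/\mathbb Z^d$ such that
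$$\hat P(j):=\sum_xP(x)e^{-2\pi i j\cdot x}=0\qquad(j\in\mathbb Z^d,\ 0<|j|<B).$$
Define $\Gamma_d=\sup B^2e^{-2H(P)/d}$, where the supremum is over all $B$ and all such $P$.

Section 4 shows directly that $0<\Gamma_d<\infty$.

**Theorem 1.** *Fix $k\ge1$ and $N,\sigma>0$. As $\varepsilon\downarrow0$,*
$$R_k^{\rm seq}(D_{OT}+\varepsilon)=\ln\ln\frac1\varepsilon+\ln\frac{e}{\pi r\theta\,\Gamma_{2k}}+o(1).$$
*Non-adaptive measurements achieve this expansion.*

**Remark 1.** The proof also applies to one-shot coding of $k$ modes. The least value of $H(J|U)/k$, over messages $J$ that allow exact output and excess cost $\varepsilon$, has the same expansion.

For the proof, let $H_\gamma=k\ln(\pi e/r^2)$ be the differential entropy of $\gamma$, and put
$$\Xi=\sqrt{4r\lambda/\theta},\qquad \Phi(\lambda)=H_\gamma+d\ln\frac{\Xi}{2\pi}=k\ln\frac{e\lambda}{\pi r\theta}. \tag{3}$$
The number $\Xi$ is the frequency threshold mentioned in Section 1.2.

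We use the Laguerre–Gauss orthonormal basis of $L^2(\mathbb C^k)$. It is indexed by $\alpha,\beta\in\mathbb N_0^k$ and defined by
$$\sum_{\alpha,\beta}h_{\alpha\beta}(z)\frac{v^\alpha w^\beta}{\sqrt{\alpha!\beta!}}=\Big(\frac{2r}\pi\Big)^{k/2}\exp\big(-r|z|^2+\sqrt{2r}(v^Tz+w^T\bar z)-v^Tw\big). \tag{4}$$
The function $h_{\alpha\beta}$ has *degree* $s=|\alpha|+|\beta|$ and *charge* $q=|\alpha|-|\beta|$.

**Lemma 1.** *Let $h$ be a basis function of degree $s$ and charge $q$.*

*(a) For every $y>0$,*
$$|h(z)|\le C_ye^{ys-r|z|^2\tanh y},\qquad \Big|\int h(z)e^{-i\xi\cdot z}dz\Big|=(\pi/r)^k\,|h(\xi/2r)|.$$
*If a signed measure $\kappa$ has uniformly bounded variation on unit cubes, then $\int|h|\,d|\kappa|\le C(1+s)^k$.*

*(b) With $c_0=(r^2/(\pi(1+r)))^k$,*
$$\pi^{-2k}|\langle z|\sqrt\rho|z'\rangle|^2=c_0\sum_he^{-\theta\deg h}\,h(z)\overline{h(z')}.$$

*(c) There is a bounded operator $A_h$ with $\langle pz|A_h|pz\rangle=h(z)/\gamma(z)$ for all $z$, and*
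$$\|A_h\|\le Ce^{\theta s},\qquad \|A_h\sqrt\rho\|_2^2+\|A_h^\dagger\sqrt\rho\|_2^2\le Ce^{\theta s}p^{-|q|}.$$

*Proof.* See Appendix A.1.

### 2.3 Proof of Achievability

We first build a scheme for one group, with exact output and $e_1\le e^{-\lambda}$. Fix $\eta\in(0,1)$ and a design $P$ of strength $B$ such that
$$H(P)-d\ln B\le-k\ln\Gamma_d+\eta .$$
For large $\lambda$, put
$$L=\Big\lfloor\frac{(1+\eta)\lambda}\theta\Big\rfloor,\qquad \ell=\frac{2\pi B}{(1+\eta)\Xi},\qquad \delta=\lambda^{-2},\qquad \varepsilon_1=e^{-(1+\eta/2)\lambda}.$$

#### 2.3.1 Codebook and Encoder Construction

Let $U$ be uniform on $[0,1]^d$. The codebook for $U=u$ is the weighted periodic set
$$\nu_u=\ell^d\sum_xP(x)\sum_{j\in\mathbb Z^d}\delta_{\ell(x+j+u)}.$$
Its mean over $u$ is $\mathrm{Leb}$, and its mass on unit cubes is uniformly bounded.

Poisson summation, the design property and Lemma 1(a) give
$$\Big|\int h\,d(\nu_u-\mathrm{Leb})\Big|\le(\pi/r)^k\sum_{|j|\ge B}|h(z_j)|,\qquad z_j=\frac{\pi j}{r\ell}.$$
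In this sum, $r|z_j|^2=(1+\eta)^2\lambda|j|^2/(\theta B^2)\ge(1+\eta)L$. Choose $y>0$ with $\tanh y>y/(1+\eta)$. If $\deg h\le L$, Lemma 1(a) gives $|h(z_j)|\le Ce^{-c|z_j|^2}$, so the sum is at most $e^{-c\lambda}$.

There are polynomially many such $h$, and they are uniformly bounded (Appendix A.1). Therefore the real function
$$g_u=\sum_{\deg h\le L}h\int\bar h\,d(\nu_u-\mathrm{Leb})$$
satisfies $|g_u|\le\delta/2$. We cancel it by adding a weak continuous background:
$$\nu_u'=\frac{\nu_u+(\delta-g_u)\,\mathrm{Leb}}{1+\delta}.$$
This measure dominates a positive multiple of $\mathrm{Leb}$ and still has mean $\mathrm{Leb}$. The difference $\kappa_u=\nu'_u-\mathrm{Leb}$ annihilates every basis function of degree at most $L$.

Let $\phi_z=\sqrt{\gamma(z)}|pz\rangle$ and $\omega_u=\int|\phi_z\rangle\langle\phi_z|\,\nu_u'(dz)$. By (1), $\omega_u$ is injective, $\mathbb E\,\omega_U=\rho$, and
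$$\omega_u-\rho=\rho^{1/4}E_u\rho^{1/4},\qquad E_u=\pi^{-k}\int\rho^{1/4}|z\rangle\langle z|\rho^{1/4}\,\kappa_u(dz).$$
Parts (a) and (b) of Lemma 1 now give
$$\|E_u\|_2^2=c_0\sum_{\deg h>L}e^{-\theta\deg h}\Big|\int h\,d\kappa_u\Big|^2\le\varepsilon_1. \tag{5}$$

To turn this approximate decomposition of $\rho$ into a measurement, we use a form of the standard comparison between fidelity and $\chi^2$ divergence.

**Lemma 2.** *If $\omega\ge0$ is trace class and $\omega-\rho=\rho^{1/4}E\rho^{1/4}$, then*
$$\operatorname{Tr}\rho+\operatorname{Tr}\omega-2\|\sqrt\rho\sqrt\omega\|_1\le\|E\|_2^2.$$

*Proof.* See Appendix A.2.

The map $f\mapsto\int f(z)\phi_z\,\nu'_u(dz)$ on $L^2(\nu_u')$ has polar decomposition $\sqrt{\omega_u}\,V$, with $VV^\dagger=I$. The operator $\sqrt\rho\sqrt{\omega_u}$ is injective with dense range, so its polar factor $O$ is unitary. Alice measures the POVM
$$\Lambda_u(\mathcal A)=OV\,\mathbf 1_{\mathcal A}\,V^\dagger O^\dagger,\qquad \mathcal A\subseteq\mathbb C^k\text{ Borel}.$$
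All these operations are Borel in $u$. Denote the outcome by $Z'$.

The Hilbert–Schmidt operator $\sqrt\rho\,OV$ has a vector-valued kernel $\psi_z$, which also depends on $u$. By Lemma 2 and (5),
$$\sqrt\rho\,\Lambda_u(dz)\sqrt\rho=|\psi_z\rangle\langle\psi_z|\,\nu_u'(dz),\qquad \int\|\psi_z-\phi_z\|^2d\nu_u'=\|\sqrt\rho\,O-\sqrt{\omega_u}\|_2^2\le\varepsilon_1. \tag{6}$$

Let $Z''=Z'$ if $|Z'|\le\lambda$, and $Z''=0$ otherwise. The message $J$ is $Z''$ rounded to the grid $\varepsilon_1\mathbb Z^d$. It takes $e^{O(\lambda)}$ values.

#### 2.3.2 Exactly Satisfying the Output Distribution

Let $Q(du,dz)=du\,\gamma(z)\nu'_u(dz)$. This is a probability measure with $z$-marginal $\gamma$. The law of $(U,Z')$ is $f^2Q$, where $f=\|\psi_z\|/\sqrt{\gamma(z)}$. By (6), $\mathbb E_Q(f-1)^2\le\varepsilon_1$. Also $Q(|z|>\lambda)\le\varepsilon_1$ for large $\lambda$.

For the event $\mathcal G=\{f\le2,\ |z|\le\lambda\}$, these bounds imply
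$$\Pr(\mathcal G^c)\le8\varepsilon_1,\qquad \mathbb E_Q(\mathbf 1_{\mathcal G}f^2-1)^2\le10\varepsilon_1. \tag{7}$$

Let $\tilde Z$ equal $Z'$ on $\mathcal G$, and an independent sample from $\gamma$ otherwise. Then $\mathbb E|\tilde Z-J|^2=O(\lambda^2\varepsilon_1)$. The density of $\tilde Z$ relative to $\gamma$ is $\mathbb E_Q[\mathbf 1_{\mathcal G}f^2\mid z]$ plus a constant. By (7), its $\chi^2$ divergence from $\gamma$, and hence its relative entropy, is at most $10\varepsilon_1$.

Talagrand's inequality [19] states that $W_2^2(\mu,\gamma)\le r^{-2}D(\mu\|\gamma)$ for every probability measure $\mu$. By the triangle inequality for $W_2$, there is a channel from $J$ to an output $Z$ such that
$$Z\sim\gamma,\qquad \mathbb E|Z-Z''|^2=O(\lambda^2\varepsilon_1). \tag{8}$$
Bob uses this channel.

#### 2.3.3 Proof of Distortion Constraint

For large $\lambda$, we have $\operatorname{Tr}[\rho\,\hat n\,\mathbf 1_{\hat n>\lambda^2}]\le\varepsilon_1$. Hence every operator $0\le S\le4\rho$ satisfies
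$$\operatorname{Tr}[S\hat n]\le\lambda^2\operatorname{Tr}S+4\varepsilon_1. \tag{9}$$
Put $\zeta_z=\psi_z-\phi_z$, and define
$$S_1=\iint|\zeta_z\rangle\langle\zeta_z|\,d\nu'_u\,du,\qquad S_2=\iint_{|z|>\lambda}|\psi_z\rangle\langle\psi_z|\,d\nu'_u\,du .$$
Then $S_1\le2\rho+2\mathbb E\,\omega_U=4\rho$ and $S_2\le\rho$. Their traces are at most $\varepsilon_1$ and $8\varepsilon_1$.

Since $(a_i-pz_i)\phi_z=0$, inequality (9) gives
$$\mathbb E\operatorname{Tr}[\hat\rho\,|a-pZ''|^2]\le2\operatorname{Tr}[S_1\hat n]+2\lambda^2\operatorname{Tr}S_1+\operatorname{Tr}[S_2\hat n]=O(\lambda^2\varepsilon_1).$$
Together with (8), this yields $e_1=O(\lambda^2\varepsilon_1)\le e^{-\lambda}$.

#### 2.3.4 Rate of the Scheme

Fix $u$. By (6) and the definition of $\nu_u'$, the law of $Z'$ is within $O(\delta)$ in total variation of the discrete measure $\gamma\nu_u$. In particular, $\gamma\nu_u$ has mass $1+O(\delta)$. Let $\mu_u$ be its normalization.

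The message is a function of $Z'$ with $e^{O(\lambda)}$ values, and $\delta\lambda\to0$. Continuity of entropy therefore gives $H(J|U=u)\le H(\mu_u)+o(1)$.

The atoms of $\gamma\nu_u$ have masses $\gamma(z)\ell^dP(x)$. Averaging over $u$ gives $\mathbb EH(\mu_U)=H_\gamma+H(P)-d\ln\ell+o(1)$. Thus
$$H(J|U)\le\Phi(\lambda)-k\ln\Gamma_d+\eta+d\ln(1+\eta)+o(1). \tag{10}$$

Now run the scheme independently on $m$ groups. Alice sends the index of $J^m$ if its conditional probability given $U^m$ is at least $e^{-m(H(J|U)+\eta)}$. Otherwise she sends a flag, and the probability of this tends to zero as $m\to\infty$. On receiving the flag, Bob resamples $J^m$ from its conditional law given $U^m$ and the flag. The output is therefore exactly IID.

On the flag event, the cost of group $t$ is at most $2\operatorname{Tr}[\hat\rho_t\hat n]+2|Z_t|^2$. Each of these terms has an integrable law that does not depend on $m$ or $t$, so their contribution vanishes.

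Finally, take $e^{-\lambda}=k\sqrt N\varepsilon/\sigma$ in (2). Divide (10) by $k$, let $\varepsilon\to0$, and then let $\eta\to0$. This proves achievability.

### 2.4 Proof of the Converse

Sections 2.4.1 and 2.4.2 apply to every $k$-local encoder. All error terms below are uniform over encoders.

#### 2.4.1 Rate Inequalities

The group $t_l$ is determined by $(U,Y^{l-1})$. Data processing and the chain rule give
$$nR\ge\sum_lI(Y_l;Z^m|U,Y^{l-1})\ge\sum_{t=1}^mI_t, \tag{11}$$
where
$$I_t:=\sum_l\mathbb E\Big[\mathbf 1_{t_l=t}\,D\big(P_{Z_t|U,Y^l}\,\big\|\,P_{Z_t|U,Y^{l-1}}\big)\Big]\ge0.$$

Suppose the distortion is at most $D_{OT}+2\varepsilon$. By (2), the mean of the $e_t$ is at most $\bar e=2k\sqrt N\varepsilon/\sigma$. Define $\lambda$ by $e^{-\lambda}=\bar e\ln(1/\bar e)$, so that $\lambda\sim\ln(1/\varepsilon)$. By Markov's inequality, all but a fraction $1/\lambda$ of the groups have $e_t\le e^{-\lambda}$.

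Since $\Phi(\lambda)/\lambda\to0$, it suffices to bound $I_t$ for these groups. Fix one, and write $(\hat\rho,Z)$ for $(\hat\rho_t,Z_t)$. Then
$$\mathbb E\hat\rho=\rho,\qquad Z\sim\gamma,\qquad \mathbb E\operatorname{Tr}[\hat\rho\,|a-pZ|^2]\le e^{-\lambda}. \tag{12}$$

#### 2.4.2 Low Frequencies of the Output

Fix $\eta\in(0,1/2)$. Mollifying the indicator of the unit cube gives a smooth, compactly supported function $W$ with
$$0\le W\le1,\qquad \sum_{j\in\mathbb Z^d}W(x-j)=1,\qquad -\int W\ln W\le\eta .$$
From now on, let
$$\ell=\frac1{\ln\lambda},\qquad T=(\ln\lambda)^{1/3},\qquad B=\frac{(1-2\eta)\Xi\ell}{2\pi}.$$
For $y\in\ell\mathbb Z^d$ with $|y|\le T$, and $j\in\mathbb Z^d$ with $|j|<B$, define
$$W_y(z)=W\Big(\frac{z-y}\ell\Big),\qquad F_{y,j}(z)=W_y(z)e^{2\pi ij\cdot z/\ell}.$$
There are $\lambda^{o(1)}$ values of $y$ and $O(\lambda^k)$ values of $j$.

The next lemma is the main step. It shows that each of these functions of the output is close to a linear function of the PMR state.

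**Lemma 3.** *Under (12), there are bounded operators $A_{y,j}$ such that*
$$\mathbb E\big|F_{y,j}(Z)-\operatorname{Tr}[\hat\rho A_{y,j}]\big|$$
*is negligible, uniformly in $y$ and $j$.*

*Proof.* See Appendix A.3.

Put $W_*=1-\sum_yW_y$. Using fresh randomness, draw a label $K$ that equals $y$ with probability $W_y(Z)$ and $*$ with probability $W_*(Z)$. Write $\pi_y=\Pr(K=y)$. Gaussian tail bounds give $\pi_*\le Ce^{-cT^2}=o(1/\ln\lambda)$.

The partition property implies $\int W(x)e^{2\pi ij\cdot x}dx=\mathbf 1_{j=0}$. On the support of $W$, the function $\gamma(y+\ell x)/\gamma(y)-1$ and its derivatives of each fixed order are $O(\ell T)$. Integration by parts therefore gives
$$\mathbb EF_{y,j}(Z)=\ell^d\gamma(y)\Big[\mathbf 1_{j=0}+O\big(\ell T(1+|j|)^{-d-1}\big)\Big].$$
Since $\ell T\to0$, we obtain, uniformly in $y$,
$$\pi_y=(1+o(1))\ell^d\gamma(y)\ge\lambda^{-o(1)},\qquad \sum_{0<|j|<B}|\mathbb EF_{y,j}(Z)|=o(\pi_y). \tag{13}$$

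The density $\gamma$ is constant on each window up to a factor $1+o(1)$. Riemann summation and the bound on $-\int W\ln W$ then give
$$H(K)\ge\sum_y\pi_y\ln\frac1{\pi_y}=H_\gamma-d\ln\ell+o(1),\qquad H(K|Z)\le\eta+o(1). \tag{14}$$
In the second bound, the label $*$ contributes at most $-\pi_*\ln\pi_*$ by concavity.

#### 2.4.3 Reduction to Designs

**Lemma 4.** *Let $B\ge1$, and let $P$ be a finitely supported probability distribution on the torus with $\sum_{0<|j|<B}|\hat P(j)|\le\delta$. Then*
$$H(P)\ge d\ln B-k\ln\Gamma_d-o(1)$$
*as $\delta\downarrow0$, uniformly in $B$ and $P$.*

*Proof.* See Appendix A.4.

Now let the encoder be sequential, and put $S=(U,Y^{t-1})$. Then $I_t=I(Y_t;Z|S)$ and $\mathbb E[\hat\rho|S]=\rho$. Let $\bar Z$ be $Z$ rounded to the grid of mesh $b=\lambda^{-k-2}$. By data processing,
$$I_t\ge I(Y_t;K,\bar Z|S)\ge H(K|S)+H(\bar Z|K,S)-H(\bar Z|Y_t,S)-H(K|\bar Z). \tag{15}$$

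*The subtracted terms.* The vector $V=\operatorname{Tr}[\hat\rho a]/p$ is a function of $(Y_t,S)$, and (12) gives $\mathbb E|V-Z|^2\le e^{-\lambda}/p^2$. Round $V$ to $\bar V$ on the same grid. The Gaussian $Z$ lies within $e^{-\lambda/4}$ of a cell boundary with probability $o(1)$, so $\Pr(\bar Z\ne\bar V)=o(1)$. The integer vector $(\bar Z-\bar V)/b$ therefore has second moment $o(1)$, and hence entropy $o(1)$. This shows that $H(\bar Z|Y_t,S)=o(1)$.

Within a grid cell, the law of $K$ given $Z$ varies by $O(b/\ell)$. Continuity of entropy and (14) give $H(K|\bar Z)\le\eta+o(1)$.

*The positive terms.* Since $\mathbb E[\hat\rho|S]=\rho$, Lemma 3 shows that
$$\mathbb E[F_{y,j}(Z)|S]-\mathbb EF_{y,j}(Z)$$
has negligible $L^1$ norm. By a union bound, with probability at least $1-1/\lambda$ all these differences have modulus at most $b$. Fix such a value of $S$.

By (13), $\Pr(K=y|S)=\pi_y(1+O(1/\lambda))$, and
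$$\sum_{0<|j|<B}\Big|\mathbb E\big[e^{2\pi ij\cdot Z/\ell}\,\big|\,K=y,S\big]\Big|=o(1).$$
Replacing $Z$ by $\bar Z$ changes this sum by $O(\lambda^k\Xi b)=o(1)$. Given $K=y$, the variable $\bar Z$ takes finitely many values. Lemma 4 thus applies to the conditional law of $\bar Z/\ell$ modulo $\mathbb Z^d$.

The excluded values of $S$ and $K$ have total probability $o(1/\ln\lambda)$. Using (14), we conclude that
$$H(K|S)+H(\bar Z|K,S)\ge H_\gamma+d\ln(B/\ell)-k\ln\Gamma_d-o(1).$$
Substitution in (15) gives
$$I_t\ge\Phi(\lambda)-k\ln\Gamma_d+d\ln(1-2\eta)-\eta-o(1).$$
Insert this into (11), let $\varepsilon\to0$, and then let $\eta\to0$. This completes the proof of Theorem 1. ∎

## 3 Multi-Round Local Measurement Systems

A general $k$-local encoder can measure a group weakly, examine other groups, and return later. There is then no single round in which the group passes from $\rho$ to a nearly coherent state, so Section 2.4.3 does not apply.

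### 3.1 Main Result: Lower Bound for Local Encoders

Let $M_k=\frac4\pi(k!)^{1/k}$.

**Theorem 2.** *Fix $k\ge1$ and $N,\sigma>0$. As $\varepsilon\downarrow0$,*
$$R_k^{\rm loc}(D_{OT}+\varepsilon)\ge\ln\ln\frac1\varepsilon+\ln\frac e{\pi r\theta M_k}-o(1).$$
*Consequently, $R_k^{\rm loc}(D_{OT}+\varepsilon)=\ln\ln(1/\varepsilon)+O(1)$ and $R_k^{\rm loc}(D_{OT})=\infty$.*

The finite number of rounds may grow arbitrarily with the blocklength.

### 3.2 Proof of the Lower Bound

We keep the group and the notation of Sections 2.4.1 and 2.4.2. The plan is to record the low frequencies of $Z$ in an auxiliary quantum state. We then show that almost all information about this state must come from rounds that act on group $t$.

#### 3.2.1 An Auxiliary Ensemble

Let $D_0$ be the number of $j\in\mathbb Z^d$ with $|j|<B/2$. Counting lattice points gives $\ln D_0=d\ln B-k\ln M_k+o(1)$. Define
$$|v_z\rangle=D_0^{-1/2}\sum_{|j|<B/2}e^{2\pi ij\cdot z/\ell}|j\rangle,\qquad \Theta(z)=\bigoplus_yW_y(z)|v_z\rangle\langle v_z|\ \oplus\ W_*(z).$$
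This is a density matrix of dimension $D_1\le\lambda^{k+1}$, and $\mathbb EH(\Theta(Z))=H(K|Z)$.

The $y$-th block of $\mathbb E\Theta(Z)$ has entries $\mathbb EF_{y,j-j'}(Z)/D_0$. Bounding row sums by (13), its norm is at most $(1+o(1))\pi_y/D_0$. Hence
$$H(\mathbb E\Theta(Z))\ge H(K)+(1-\pi_*)\ln D_0-o(1).$$
By (14),
$$H(\mathbb E\Theta(Z))-\mathbb EH(\Theta(Z))\ge\Phi(\lambda)-k\ln M_k+d\ln(1-2\eta)-\eta-o(1). \tag{16}$$
By continuity of entropy, (16) also holds for $\Theta'=(1-\lambda^{-1})\Theta+I/(\lambda D_1)$.

#### 3.2.2 Rounds That Act on Other Groups

Consider the filtration $(\mathcal F_l)$ that starts from the trivial $\sigma$-algebra and reveals $U$, then each outcome in turn, and finally $Z$. Call a step *free* unless it reveals the outcome of a round acting on group $t$. The indicator $f_l$ of a free step is predictable. The martingale $\mathbb E[\hat\rho|\mathcal F_l]$ does not move in a free step.

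**Lemma 5.** *Let $|F|\le1$, let $A$ be a bounded operator, and put $\Omega=F(Z)-\operatorname{Tr}[\hat\rho A]$. The increments $d_l$ of the martingale $\mathbb E[F(Z)|\mathcal F_l]$ satisfy*
$$\mathbb E\sum_lf_l|d_l|^2\le6\,\mathbb E|\Omega| .$$

*Proof.* Let $\tau$ be the first time at which the partial sum of the $f_ld_l$ has modulus at least one, with $\tau=\infty$ if this never happens. Put $\Sigma=\sum_{l\le\tau}f_ld_l$, so that $|\Sigma|\le3$.

In a free step, the increment of $\mathbb E[\Omega|\mathcal F_l]$ equals $d_l$. Orthogonality of martingale increments gives
$$\mathbb E|\Sigma|^2=\mathbb E\sum_{l\le\tau}f_l|d_l|^2=\mathbb E[\bar\Sigma\,\Omega]\le3\,\mathbb E|\Omega|.$$
In particular, $\Pr(\tau<\infty)\le3\,\mathbb E|\Omega|$. On that event, $\mathbb E[\sum_{l>\tau}|d_l|^2\mid\mathcal F_\tau]\le1$. Adding the two contributions proves the lemma. ∎

Let $\Theta_l=\mathbb E[\Theta'(Z)|\mathcal F_l]$. The martingale property gives the telescoping identity
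$$H(\mathbb E\Theta'(Z))-\mathbb EH(\Theta'(Z))=\sum_l\mathbb E\,D(\Theta_l\|\Theta_{l-1}). \tag{17}$$

Relative entropy does not increase under the channel $z\mapsto\Theta'(z)$. The steps that are not free therefore contribute at most $I_t$ to (17).

For free steps, we use the standard bound $D(\varrho\|\varsigma)\le\operatorname{Tr}[(\varrho-\varsigma)^2\varsigma^{-1}]$. It gives
$$D(\Theta_l\|\Theta_{l-1})\le\lambda D_1\|\Theta_l-\Theta_{l-1}\|_2^2 .$$
Every nonzero entry of $\Theta$ is either $F_{y,j}/D_0$ for some $y,j$, or $1-\sum_yF_{y,0}$. There are polynomially many entries. Applying Lemmas 3 and 5 to each of them shows that the total contribution of the free steps is negligible.

Thus $I_t$ is at least the right side of (16). Inserting this into (11) and letting $\varepsilon\to0$, then $\eta\to0$, proves the lower bound. The other two assertions follow from Theorem 1 and from monotonicity of the rate in the distortion. ∎

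## 4 Evaluation of the Design Constant

Let $\mathsf h_d$ be Hermite's constant, the largest squared minimum distance of a lattice of unit covolume in $\mathbb R^d$. Its values $\mathsf h_2=2/\sqrt3$, $\mathsf h_8=2$ and $\mathsf h_{24}=4$ are attained by the hexagonal, $E_8$ and Leech lattices.

We use the following result, with Fourier kernel $e^{-2\pi ix\cdot y}$. For $d\in\{2,8,24\}$ there is a real radial Schwartz function $f$ such that
$$f(0)=\hat f(0)=1,\qquad \hat f\ge0,\qquad f(x)\le0\ \text{ for }|x|^2\ge\mathsf h_d. \tag{18}$$
This is due to Viazovska [14] for $d=8$, and to Cohn, Kumar, Miller, Radchenko and Viazovska [15] for $d=24$. For $d=2$ it is a rescaling of the main theorem of the preprint [16]. Only the equality $\Gamma_2=\mathsf h_2$ depends on that preprint.

**Proposition 1.** *For every $k$, we have $\mathsf h_{2k}\le\Gamma_{2k}\le M_k\le4\mathsf h_{2k}$. If a function satisfying (18) exists, then $\Gamma_d=\mathsf h_d$.*

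*Proof.* Let $\mathcal L\subseteq\mathbb Z^d$ have finite index and minimum distance $B$. The uniform distribution on $\mathcal L^*/\mathbb Z^d$ has Fourier coefficients $\mathbf 1_{\mathcal L}$. It is thus a design of strength $B$, and its entropy is the logarithm of the covolume of $\mathcal L$. Scaled integer lattices are dense among all lattices, so $\Gamma_d\ge\mathsf h_d$.

Next, let $P$ be any design of strength $B$. By averaging, some open ball of radius $B/2$ contains $D_0\ge B^d/M_k^k$ integer points. Form the unit vectors $D_0^{-1/2}(e^{2\pi ij\cdot x})_j$ indexed by these points. Their mixture under $P$ is maximally mixed, so $H(P)\ge\ln D_0$. This gives $\Gamma_d\le M_k$.

The best lattice packing density in $\mathbb R^d$ is $(\mathsf h_d/M_k)^k$. By the Minkowski–Hlawka theorem it is at least $2^{-d}$, so $M_k\le4\mathsf h_d$.

Finally, assume (18) and put $b=B/\sqrt{\mathsf h_d}$. Poisson summation gives
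$$1\ge\sum_jf(j/b)|\hat P(j)|^2=b^d\sum_{x,x'}P(x)P(x')\sum_j\hat f\big(b(j+x-x')\big)\ge b^d\sum_xP(x)^2\ge b^de^{-H(P)}.$$
Hence $\Gamma_d\le\mathsf h_d$. ∎

For single-mode measurements, Theorem 1 and [16] give
$$R_1^{\rm seq}(D_{OT}+\varepsilon)=\ln\ln\frac1\varepsilon+\ln\frac{\sqrt3\,e\sqrt{N+1}}{2\pi\operatorname{arsinh}(N^{-1/2})}+o(1).$$

By Theorems 1 and 2, additional rounds save at most $\log_2(M_k/\mathsf h_{2k})+o(1)\le2+o(1)$ bits per mode. The three evaluated cases are as follows.

| Modes per group | Optimal lattice | $\Gamma_{2k}$ | Asymptotic saving from additional rounds |
|---|---|---|---|
| 1 | hexagonal | $2/\sqrt3$ | less than 0.15 bits per mode |
| 4 | $E_8$ | $2$ | less than 0.50 bits per mode |
| 12 | Leech | $4$ | less than 0.76 bits per mode |

**Remark 2.** By (1), a heterodyne outcome $Y\sim\gamma$ leaves the reference in $|pY\rangle$, so that $e_t=p^2\mathbb E|Y_t-Z_t|^2$. Shannon's Gaussian rate-distortion bound and (2) then force a rate of at least $\ln(\sigma\sqrt N/\varepsilon)$. Thus the measurement that attains $D_{OT}$ in the single-letter formula of [1] is far from optimal when it is actually performed on each mode.

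## 5 Conclusion

For thermal sources and isotropic Gaussian destinations, the finite-rate result of [1] does not extend to local encoders with a fixed group size. Their rate diverges as $\ln\ln(1/\varepsilon)$. For sequential encoders we found the constant term, and for multi-round encoders we located it within two bits.

We do not know whether additional rounds change the constant term, or whether $\Gamma_d=\mathsf h_d$ in other dimensions. Our expansions are not uniform in $k$, and they do not cover general non-isotropic systems.

## Appendix A: Proof of Useful Lemmas

### A.1 Proof of Lemma 1

(a) A unitary change of the variables $(v,w)$ turns (4) into the generating function of the product Hermite functions in $\sqrt{2r}\,z$. The two bases therefore span the same space in each degree. The Fourier identity follows, since that space is an eigenspace of the suitably scaled Fourier transform. Mehler's formula gives
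$$\sum_he^{-2y\deg h}|h(z)|^2=C_y'e^{-2r|z|^2\tanh y},$$
which implies the pointwise bound.

Up to sign and the factor $(2r/\pi)^{k/2}$, the value $h_{\alpha\beta}(z)$ is a Fock matrix element of the unitary displacement by $\sqrt{2r}\,z$. Hence $|h|\le(2r/\pi)^{k/2}$. To bound $\int|h|\,d|\kappa|$, use this estimate on $|z|^2\le C(1+s)$, and the pointwise bound with $y=1$ elsewhere.

(b) We have
$$|\langle z|\sqrt\rho|z'\rangle|^2=r^{2k}\exp(-|z|^2-|z'|^2+2p\,z\cdot z').$$
Integrate $\pi^{-2k}$ times this kernel against the right side of (4) in the variable $z'$. The Gaussian integral equals $c_0(2r/\pi)^{k/2}$ times
$$\exp\Big(-|z|^2-v^Tw+\frac{(p\bar z+\sqrt{2r}\,v)^T(pz+\sqrt{2r}\,w)}{1+r}\Big).$$
Now $p^2/(1+r)=1-r$, $\ p/(1+r)=e^{-\theta}$ and $(1-r)/(1+r)=e^{-2\theta}$. The result is therefore $c_0$ times (4) evaluated at $(e^{-\theta}v,e^{-\theta}w)$. So each $h$ is an eigenfunction of the kernel, with eigenvalue $c_0e^{-\theta s}$. The expansion converges uniformly because the basis is uniformly bounded.

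(c) Put
$$A_h=c_0^{-1}e^{\theta s}\pi^{-k}\int h(z)|z\rangle\langle z|\,dz .$$
Then $\|A_h\|\le c_0^{-1}e^{\theta s}\sup|h|$. By (1) and part (b),
$$\gamma(z)\langle pz|A_h|pz\rangle=h(z),\qquad \operatorname{Tr}[A_h^\dagger\sqrt\rho A_h\sqrt\rho]=c_0^{-1}e^{\theta s}.$$
Since $h(e^{i\varphi}z)=e^{iq\varphi}h(z)$, the operator $A_h$ lowers the total photon number by $q$. Thus $\sqrt\rho A_h=p^{-q}A_h\sqrt\rho$, and the two squared norms equal $p^{\pm q}c_0^{-1}e^{\theta s}$. ∎

### A.2 Proof of Lemma 2

Write $b^2$ for the left side. Suppose first that the dimension is finite, and let
$$M=\rho^{-1/2}(\rho^{1/2}\omega\rho^{1/2})^{1/2}\rho^{-1/2}\ge0,\qquad Y=(M-I)(M+I)^{-1}.$$
Then $\omega=M\rho M$ and $b^2=\operatorname{Tr}[\rho(M-I)^2]$. Two applications of Cauchy–Schwarz give
$$b^2=\operatorname{Tr}[(\omega-\rho)Y]\le\|E\|_2\|\rho^{1/4}Y\rho^{1/4}\|_2\le\|E\|_2(\operatorname{Tr}\rho Y^2)^{1/2}\le\|E\|_2\,b .$$

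No normalization of $\rho$ was used. In infinite dimensions, compress $\rho$, $\omega$ and $E$ to the subspaces of bounded photon number. The compressions of $\rho$ and $\omega$ converge in trace norm, and the Hilbert–Schmidt norm of $E$ does not increase. The inequality passes to the limit. ∎

### A.3 Proof of Lemma 3

*Step 1: basis functions.* Let $\varrho$ be a state and $\phi$ a unit vector with $\langle\phi|\varrho|\phi\rangle=1-\delta$. They have purifications at squared distance $2-2\sqrt{1-\delta}\le2\delta$. Expanding around the purification of $\varrho$ gives, for any bounded $A$,
$$\big|\langle\phi|A|\phi\rangle-\operatorname{Tr}[\varrho A]\big|\le\sqrt{2\delta}\big(\|A\sqrt\varrho\|_2+\|A^\dagger\sqrt\varrho\|_2\big)+2\delta\|A\|.$$

Apply this with $\varrho=\hat\rho$, $\phi=|pZ\rangle$ and $A=A_h$. Since $I-|pz\rangle\langle pz|\le|a-pz|^2$, condition (12) gives $\mathbb E\delta\le e^{-\lambda}$. Using Cauchy–Schwarz, $\mathbb E\hat\rho=\rho$ and Lemma 1(c), we get
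$$\mathbb E\Big|\frac{h(Z)}{\gamma(Z)}-\operatorname{Tr}[\hat\rho A_h]\Big|\le C\big(e^{(\theta s-\lambda)/2}p^{-|q|/2}+e^{\theta s-\lambda}\big). \tag{19}$$

*Step 2: wave packets.* Let $G(z)=e^{-r|z|^2}$ and $|\xi|\le(1-\eta)\Xi$. In (4), take $v=i\bar\xi/\sqrt{8r}$ and $w=i\xi/\sqrt{8r}$. With $\mu=|\xi|^2/(8r)$, this gives
$$G(z)e^{i\xi\cdot z}=\Big(\frac\pi{2r}\Big)^{k/2}\sum_{\alpha,\beta}c_{\alpha\beta}h_{\alpha\beta}(z),\qquad c_{\alpha\beta}=e^{-\mu}\frac{v^\alpha w^\beta}{\sqrt{\alpha!\beta!}}.$$
The numbers $|c_{\alpha\beta}|^2$ form a probability distribution. Under it, $|\alpha|$ and $|\beta|$ are independent Poisson variables of mean $\mu$. By (3), $2\theta\mu\le(1-\eta)\lambda$.

Choose $\eta'>0$ with $2\eta'(\theta+\ln(1/p))\le\eta/2$. Retain the terms for which both $|\alpha|$ and $|\beta|$ are within $\eta'\lambda$ of $\mu$. These terms satisfy
$$\theta s+|q|\ln(1/p)\le(1-\eta/2)\lambda .$$
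There are polynomially many of them, and for each the right side of (19) is at most $Ce^{-\eta\lambda/4}$.

By the Poisson Chernoff bound, the omitted indices have total probability at most $e^{-c\lambda}$. Lemma 1(a) and Cauchy–Schwarz give
$$\sum_{\rm omitted}|c_{\alpha\beta}|\,\|h_{\alpha\beta}\|_{L^1}\le C\Big(\sum_{\rm omitted}|c_{\alpha\beta}|^2(1+s)^{4k+1}\Big)^{1/2}\le e^{-c\lambda}.$$
The last step uses that all Poisson moments are polynomial in $\lambda$.

Because $Z$ has exactly the density $\gamma$, we have $\mathbb E|h(Z)/\gamma(Z)|=\|h\|_{L^1}$. Let $A_\xi$ be the linear combination of the operators $A_h$ that corresponds to the retained terms. Then
$$\mathbb E\Big|\frac{G(Z)e^{i\xi\cdot Z}}{\gamma(Z)}-\operatorname{Tr}[\hat\rho A_\xi]\Big|\le e^{-c\lambda}. \tag{20}$$

*Step 3: windows.* Put $\varphi=W_y\gamma/G$, and write $\varphi(z)=\int\tilde\varphi(\xi')e^{i\xi'\cdot z}d\xi'$. The support of $\varphi$ has bounded volume. Its derivatives of each fixed order are at most $\lambda^{o(1)}$, because both $1/\ell$ and $e^{O(T^2)}$ are. Thus, for every fixed $b$,
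$$|\tilde\varphi(\xi')|\le\lambda^{o(1)}(1+|\xi'|)^{-b}.$$

With $\xi=2\pi j/\ell$, we have $|\xi|\le(1-2\eta)\Xi$ and
$$F_{y,j}(z)=\int\tilde\varphi(\xi')\,\frac{G(z)e^{i(\xi+\xi')\cdot z}}{\gamma(z)}\,d\xi' .$$
Define $A_{y,j}=\int_{|\xi'|\le\eta\Xi}\tilde\varphi(\xi')A_{\xi+\xi'}\,d\xi'$. By (20), the error in the lemma is at most
$$e^{-c\lambda}\|\tilde\varphi\|_{L^1}+\|G\|_{L^1}\int_{|\xi'|>\eta\Xi}|\tilde\varphi(\xi')|\,d\xi',$$
which is negligible. ∎

### A.4 Proof of Lemma 4

The real function $g(x)=\sum_{0<|j|<B}\hat P(j)e^{2\pi ij\cdot x}$ satisfies $|g|\le\delta$. Let $n_0=\lceil2B\rceil\le3B$. Give each point $x$ of the grid $(n_0^{-1}\mathbb Z/\mathbb Z)^d$ the weight
$$Q(x)=n_0^{-d}\big(1-g(x)/\delta\big).$$
Distinct frequencies of norm less than $B$ are distinct modulo $n_0$. Hence $Q$ is a probability distribution with $\hat Q(j)=-\hat P(j)/\delta$ for $0<|j|<B$.

It follows that $(P+\delta Q)/(1+\delta)$ is a design of strength $B$. Definition 3 and the entropy bound for a mixture give
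$$(1+\delta)(d\ln B-k\ln\Gamma_d)\le H(P)+\delta d\ln(3B)+(1+\delta)h_b\Big(\frac\delta{1+\delta}\Big).$$
The terms $\delta d\ln B$ cancel. The remaining error tends to zero with $\delta$, independently of $B$ and $P$. ∎
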